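# Sharp Expert Estimation Rates for Softmax Gating Mixture of Experts without Strong Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the individual experts of a softmax gating mixture of experts can be recovered from regression data. The known guarantee for over-specified least squares is $(\log n/n)^{1/4}$. It requires a strong identifiability condition that fails for every network with a trainable output layer. We show that for almost every true gate this condition can be dropped, and we determine the minimax rates. For polynomial experts, and for analytic networks of any depth and width with normalized input, merging the fitted experts gives the rate $n^{-1/2}$. For ReLU networks with spare units, the minimax rate in the supremum norm is $(\log n/n)^{1/(d+2r+2)}$, where $r$ is the interpolation degree of the gating slopes. When the slopes are affinely independent, the minimax rate in $L^2$ is $(\log n/n)^{17/70}$. Both rates are exact, including the logarithm.

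## 1 Introduction

A mixture of experts (MoE) [3] averages several sub-models, with weights that a softmax gate computes from the input. In large models the experts are feed-forward networks [4]. A basic statistical question is how many observations of the mixture are needed to recover each expert.

Nguyen, Ho and Rinaldo [1, Theorem 1], building on [2], address this question for *strongly identifiable* experts. These are experts for which the functions $x^\alpha\partial_\eta^\gamma\mathcal E(x,\eta_j)$, $|\alpha|+|\gamma|\le2$, are linearly independent whenever the $\eta_j$ are distinct. Their bound is $(\log n/n)^{1/2}$ for an expert fitted by one atom and $(\log n/n)^{1/4}$ for an expert fitted by several.

This condition excludes linear experts and ReLU networks. It also excludes any network with a trainable output weight $c$, since $\partial^2\mathcal E/\partial c^2=0$. We show that the gate can tell the experts apart even when their parameters are not identifiable.

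**Related works.** Under strong identifiability, Bariletto et al. [5] obtain the same two rates for Bayesian Gaussian MoE. Nguyen et al. [6] bound the error of the expert functions directly. They treat Gaussian MoE densities with analytic experts and a known number of experts. Ghosh et al. [7] give oracle inequalities for prediction.

Two recent papers concern identifiability. Tran et al. [8] prove, without rates, that mixtures of ReLU experts are identifiable when both mixtures have distinct experts and distinct differences of gating slopes. Like them, we use the local affinity of ReLU networks and the independence of exponentials. Zhang and Zhang [9] observe that replicating all experts of a Gaussian MoE with a common shift of the slopes leaves the model unchanged. We use their construction in Section 4.

Several of our tools have earlier sources. Voronoi losses come from [10], and merging redundant atoms is used in [11, 12]. Lemma 1 adapts the Bautin ideal method [13], a relative of which is used in singular statistics [14]. Treating exponential sums as Laurent polynomials goes back to Ritt [15]. Lemma 4 is an instance of Smith's representation formula [16, 17].

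**Problem setting.** We observe $n$ independent pairs with $X_i\sim\mu$ on $\mathcal X\subset\mathbb R^d$ and $Y_i=f_{G_*}(X_i)+\varepsilon_i$. The noise is independent of $X_i$ and centered Gaussian with variance $\nu>0$. For a mixing measure $G=\sum_i e^{\beta_i}\delta_{(\omega_i,\eta_i)}$, regarded as a list of atoms,

$$f_G(x)=\frac{\sum_i e^{\omega_i^\top x+\beta_i}\,\mathcal E(x,\eta_i)}{\sum_i e^{\omega_i^\top x+\beta_i}}.$$

The true measure $G_*$ has $k_*\ge2$ atoms. Let $\mathcal G_k(\Theta)$ be the set of measures with at most $k$ atoms and with parameters $(\beta_i,\omega_i,\eta_i)\in\Theta$. For $k\ge k_*$, the least squares estimator $\widehat G_n$ minimizes $\sum_i(Y_i-f_G(X_i))^2$ over $\mathcal G_k(\Theta)$.

**Contributions.** Our results are summarized in Table 1.

*1. Analytic experts.* We prove a Voronoi lower bound that does not require identifiable expert parameters. It gives the rate $n^{-1/2}$ for merged experts, uniformly near the truth.

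*2. ReLU experts.* We prove a Voronoi lower bound for piecewise linear experts, together with matching minimax lower bounds.

*3. Limits.* We show that strong identifiability alone does not identify the experts. We also show that some smooth networks with unnormalized input are much harder to estimate.

**Table 1.** Expert estimation rates. The network lower bounds in the last four rows assume spare hidden units.

| Experts | Stated in [1] | Minimax rate proved here |
|---|---|---|
| Linear | slower than polynomial, for unmerged atoms | $n^{-1/2}$ |
| Analytic networks, normalized input | $(\log n/n)^{1/4}$, for two layers | $n^{-1/2}$ |
| ReLU networks, supremum norm | none | $(\log n/n)^{1/(d+2r+2)}$ |
| ReLU networks, $L^2$ norm, $r=1$ | none | $(\log n/n)^{17/70}$ |
| GELU, raw input, $W\ge5$ spare units | none | no faster than $n^{-2/W}$ |
| Sigmoid or SiLU, raw input | none | no uniformly consistent estimator |

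**Organization.** Sections 2 and 3 treat analytic and ReLU experts. Section 4 examines the assumptions, and Section 5 concludes. The proofs are in the appendices.

**Notations.** We write $w_i=e^{\beta_i}$ and $\mathcal E_i=\mathcal E(\cdot,\eta_i)$, with primes or stars for the atoms of $G'$ or $G_*$. For functions, $\|\cdot\|_2$ is the $L^2(\mu)$ norm, $\|\cdot\|_\infty$ is the supremum norm on $\mathcal X$, and $L^2(B)$ refers to Lebesgue measure. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $G_*,\Theta,\mathcal E,\mu,\nu,k$ and the radius $\rho$ below, but not on $n$, $G$ or $G'$.

## 2 Analytic Experts

**Assumptions.** The following hold throughout.

*(A.1)* The set $\mathcal X$ is compact, and $\Theta=\Theta_{\rm g}\times\Xi$ is a product of compact sets of gating and expert parameters.

*(A.2)* There is a closed ball $B_0\subset\mathcal X$ on which $\mu$ dominates a positive multiple of Lebesgue measure. At each point of $B_0$, the true experts take distinct values.

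*(A.3)* $\beta^*_{k_*}=0$ and $\omega^*_{k_*}=0$.

*(A.4)* The slopes $\omega_1^*,\dots,\omega^*_{k_*-1}$ are linearly independent over $\mathbb Q$.

For analytic experts, the second part of (A.2) only asks that the true experts be distinct functions, since $B_0$ may be shrunk. Assumption (A.4) holds for almost every choice of slopes, for all $d$ and $k_*$. Some condition on the slopes is needed, because two experts with the same slope enter $f_{G_*}$ only through a weighted sum.

Our bounds are uniform over a neighborhood of the truth. Let $\mathcal N_\rho$ be the set of $G'\in\mathcal G_{k_*}(\Theta)$ with $k_*$ atoms such that $|\beta'_j-\beta^*_j|$, $\|\omega'_j-\omega^*_j\|$ and $\|\mathcal E'_j-\mathcal E^*_j\|_\infty$ are at most $\rho$ for all $j$. Its members need not satisfy (A.3) or (A.4).

We call $\mathcal E$ *analytic* if it is real analytic on $U\times\Xi'$, where $U\supset\mathcal X$ is open and connected and $\Xi'\supset\Xi$ is open.

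**Proposition 1.** *If $\mathcal E$ is Lipschitz on $\mathcal X\times\Xi$, then*

$$\sup_{G'\in\mathcal G_k(\Theta)}\mathbb E_{G'}\|f_{\widehat G_n}-f_{G'}\|_2\lesssim(\log n/n)^{1/2}.$$

*If $\mathcal E$ is analytic, the right side can be replaced by $n^{-1/2}$.*

### 2.1 Exponentially independent experts

**Challenges.** The parameters of a network can be degenerate to high order, so a second-order Taylor expansion does not control the experts. We instead separate the terms of $f_G-f_{G'}$ according to their exponential factors. The following condition makes this possible. It allows arbitrary linear relations among the experts and their derivatives.

**Definition 1 (Exponential independence).** Let $\mathcal E$ be analytic, and let $\mathcal V$ be the span of all functions $x^\alpha\partial_\eta^\gamma\mathcal E(x,\eta)$ with $\eta\in\Xi$. We call $\mathcal E$ *exponentially independent* if every finite relation $\sum_l e^{\lambda_l^\top x}v_l(x)=0$ on $U$, with distinct $\lambda_l\in\mathbb R^d$ and $v_l\in\mathcal V$, has all $v_l=0$.

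**Example.** Let the functions $\Phi_\alpha$ be analytic on $\mathbb R^d\times\Xi'$, and let

$$\mathcal E(x,\eta)=\sum_{|\alpha|\le p}x^\alpha\,\Phi_\alpha\Big(\frac{x}{\sqrt{\|x\|^2+c}},\eta\Big).$$

Here either $c>0$ and $U=\mathbb R^d$, or $c=0$, $d\ge2$ and $U=\mathbb R^d\setminus\{0\}$. This form covers linear and polynomial experts. It also covers GELU, sigmoid, tanh and SiLU networks of any depth and width with normalized input, including the example in [1].

To verify Definition 1, take a unit vector $y$ for which the numbers $\lambda_l^\top y$ are distinct. Each function $t\mapsto v_l(ty)$ is meromorphic in $1/t$ at $t=+\infty$. It therefore vanishes for all $t>0$ or is asymptotic to a nonzero multiple of a power of $t$. Comparing exponential growth rates shows that all of them vanish. Such $y$ are dense, so $v_l=0$.

**Voronoi loss function.** For a nonempty set $S$ of atoms of $G$, define the *merged expert*

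$$\overline{\mathcal E}_S(x)=\frac{\sum_{i\in S}w_ie^{\omega_i^\top x}\mathcal E_i(x)}{\sum_{i\in S}w_ie^{\omega_i^\top x}},$$

and put $\overline{\mathcal E}_\emptyset=0$. Given $G'\in\mathcal N_\rho$, the cell $\mathcal A_j$ consists of the atoms of $G$ whose slope is nearest to $\omega'_j$, with ties broken by index. Writing $\Delta\omega_i=\omega_i-\omega'_j$ for $i\in\mathcal A_j$, let

$$\mathcal L_{\rm g}(G,G')=\sum_{j=1}^{k_*}\Big[\Big|\sum_{i\in\mathcal A_j}w_i-w'_j\Big|+\Big\|\sum_{i\in\mathcal A_j}w_i\Delta\omega_i\Big\|+\sum_{i\in\mathcal A_j}w_i\|\Delta\omega_i\|^2\Big].$$

A *translate* of $G$ is obtained by adding one vector to all pairs $(\beta_i,\omega_i)$. It has the same regression function and need not lie in $\mathcal G_k(\Theta)$. For $p\in\{2,\infty\}$ and $a\ge1$, our loss is

$$\mathcal L_{p,a}(G,G')=\inf_{\text{translates of }G}\Big\{\mathcal L_{\rm g}+\sum_{j=1}^{k_*}\|\overline{\mathcal E}_{\mathcal A_j}-\mathcal E'_j\|_p^a\Big\}.$$

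**Theorem 1.** *Let $\mathcal E$ be exponentially independent and $k\ge k_*$. There is $\rho>0$ such that the following hold for all $G\in\mathcal G_k(\Theta)$ and $G'\in\mathcal N_\rho$.*

*(a) With no further restriction on $k$,*

$$\max_j\min_{S\ne\emptyset}\|\overline{\mathcal E}_S-\mathcal E'_j\|_\infty\lesssim\|f_G-f_{G'}\|_2.$$

*(b) If $k\le2k_*-2$, then $\mathcal L_{\infty,1}(G,G')\lesssim\|f_G-f_{G'}\|_2$.*

*(c) If $k\le2k_*-2$ and $\mathcal E$ is also strongly identifiable, then the loss $\mathcal L_1(G,G_*)$ of [1], minimized over translates of $G$, is $O(\|f_G-f_{G_*}\|_2)$.*

*By Proposition 1, each of these losses has expectation $O(n^{-1/2})$ at $G=\widehat G_n$.*

The proof is in Appendix A. The restriction on $k$ in (b) is sharp, by Proposition 3.

*(i) Parameter estimation rates.* Under (b), the total weight and mean slope of each cell converge at rate $n^{-1/2}$. Individual slopes in a cell with several atoms converge at rate $n^{-1/4}$.

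*(ii) Expert estimation rates.* Merged experts converge uniformly on $\mathcal X$ at rate $n^{-1/2}$, however many atoms fit them. This includes linear experts. The lower bound of [1, Theorem 2] concerns unmerged atoms: it splits one linear expert into two with the same average, which merging undoes.

### 2.2 Unknown number of experts

As in [1], the cells above depend on the truth. To obtain an estimator that uses only the data, let $\mathrm{RSS}_m$ be the least residual sum of squares over $\mathcal G_m(\Theta)$. Let $\widehat m\le k$ minimize $\mathrm{RSS}_m/n+mn^{-1/4}$, and let $\check G_n$ be the corresponding least squares estimator.

**Proposition 2.** *Under the assumptions on $\mathcal E$ and $\mu$ of Theorem 1 or of Theorem 2 below, for every $k\ge k_*$ and small $\rho$,*

$$\sup_{G'\in\mathcal N_\rho}\mathbb P_{G'}(\widehat m\ne k_*)\lesssim1/n.$$

Let $\mathrm{dist}_p$ be the Hausdorff distance between finite sets of experts in the norm $\|\cdot\|_p$. The local minimax risk is

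$$\mathcal R_{n,p}=\inf_{\widetilde G_n}\sup_{G'\in\mathcal N_\rho}\mathbb E_{G'}\,\mathrm{dist}_p(\widetilde G_n,G'),$$

where an estimator may output any finite set of functions.

If $G$ has at most $k_*$ atoms and its loss is small, every cell is a singleton. Theorem 1(b) with $k=k_*$ and Propositions 1 and 2 therefore give, for every $k\ge k_*$,

$$\sup_{G'\in\mathcal N_\rho}\mathbb E_{G'}\,\mathrm{dist}_\infty(\check G_n,G')\lesssim n^{-1/2}.$$

This is optimal whenever $\Xi$ contains a path from $\eta_1^*$ along which the expert changes. Moving $\mathcal E^*_1$ by $n^{-1/2}$ costs a Kullback–Leibler divergence of at most $1/(2\nu)$, so Le Cam's two-point bound gives $\mathcal R_{n,\infty}\asymp n^{-1/2}$.

## 3 ReLU Experts

In this section we also assume:

*(A.5)* The set $\mathcal X$ is convex, and $\mu$ has a density bounded away from zero and infinity on $\mathcal X$.

**Definition 2 (Piecewise linearity).** We call $\mathcal E$ *piecewise linear* if it is Lipschitz on $\mathcal X\times\Xi$ and there is $M$ with the following property. For each $\eta$, at most $M$ hyperplanes cut $\mathcal X$ into pieces on which $\mathcal E(\cdot,\eta)$ is affine.

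**Example.** Every ReLU architecture with bounded weights qualifies. Each unit contributes at most one hyperplane for each activation pattern of the earlier layers.

**Parameter interaction.** On a small region the gate is nearly constant, so changes to different experts can nearly cancel. The order of cancellation is the *interpolation degree* $r$ of the slopes. This is the least integer for which there are polynomials $Q_j$ of degree at most $r$ with $Q_j(\omega_l^*)=\mathbf 1\{j=l\}$.

We have $1\le r\le k_*-1$, and $r=1$ exactly when the slopes are affinely independent. For generic slopes, $r$ is the least integer with $\binom{d+r}{d}\ge k_*$.

### 3.1 Upper bounds

**Theorem 2.** *Let $\mathcal E$ be piecewise linear and $k_*\le k\le2k_*-2$. There is $\rho>0$ such that, for all $G\in\mathcal G_k(\Theta)$ and $G'\in\mathcal N_\rho$,*

$$\mathcal L_{\infty,\,r+1+d/2}(G,G')\lesssim\|f_G-f_{G'}\|_2 .$$

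*If $r=1$, then also*

$$\mathcal L_{2,\,35/17}(G,G')\lesssim\|f_G-f_{G'}\|_2 .$$

*By Proposition 1, these losses have expectation $O((\log n/n)^{1/2})$ at $G=\widehat G_n$.*

The proof is in Appendix B.1. The gating parameters thus have the rates stated in [1], although the experts are neither differentiable nor strongly identifiable.

### 3.2 Minimax rates

The lower bounds require room to perturb the true experts. We use the following conditions, for some $\kappa>0$ and all $j$.

$(\mathrm R_\infty)$ The expert family contains $\mathcal E_j^*+a\,(h-\|x-x_0\|_1)_+$ whenever $|a|\le\kappa$, $0<h\le\kappa$ and $x_0\in\mathcal X$.

$(\mathrm R_2)$ The expert family contains $\mathcal E_j^*+\sum_{l=1}^4a_l(\omega_1^{*\top}x-b_l)_+$ whenever $|a_l|\le\kappa$ and $b_l\in\omega_1^{*\top}\mathcal X$.

Consider ReLU networks with weights in a large enough box. Then $(\mathrm R_2)$ holds if the true experts leave four units unused in each hidden layer. Condition $(\mathrm R_\infty)$ holds if there are at least two hidden layers, each with $2d$ unused units.

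**Theorem 3.** *Let $\mathcal E$ be piecewise linear and let $\rho>0$ be small.*

*(a) Under $(\mathrm R_\infty)$, $\ \mathcal R_{n,\infty}\asymp(\log n/n)^{1/(d+2r+2)}$.*

*(b) Under $(\mathrm R_2)$, if $r=1$, $\ \mathcal R_{n,2}\asymp(\log n/n)^{17/70}$.*

*The estimator $\check G_n$ attains both rates for every $k\ge k_*$.*

The proof is in Appendix B.2. Neither exponent depends on the depth or width of the experts, and the second does not depend on $d$ or $k_*$.

## 4 Necessity of the Conditions

**Proposition 3.**

*(a) If $\Theta$ is large enough, there is $G$ with $2k_*$ atoms such that $f_G=f_{G_*}$ and $\mathcal L_{\infty,1}(G,G_*)>0$. For linear experts, $2k_*-1$ atoms suffice.*

*(b) There is a strongly identifiable analytic $\mathcal E$ for which two mixtures of two experts have the same gate and the same regression function, but no expert in common.*

*(c) Suppose that the expert family contains $\mathcal E_j^*+\sum_{l=1}^Wa_l\,\sigma(\pm\omega_1^{*\top}x+b_l)$ for all $j$, $|a_l|\le\kappa$ and $|b_l|\le1$. If $\sigma$ is the sigmoid or SiLU and $W\ge1$, then $\mathcal R_{n,2}\gtrsim1$. If $\sigma$ is GELU and $W\ge5$, then $\mathcal R_{n,2}\gtrsim n^{-2/W}$.*

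Parts (a) and (b) show that [1, Theorem 1] needs further hypotheses, even up to translation. Step 3 of its proof separates terms by their exponential factors, which strong identifiability does not justify. Part (c) shows that exponential independence cannot simply be dropped from Theorem 1.

## 5 Discussion

For a generic gate, the rate of expert estimation depends on how well the experts can imitate the exponentials in the gate. This has two practical implications.

*(i) Input normalization.* Normalizing the input of analytic experts gives the rate $n^{-1/2}$ at any depth and width. Without normalization, one spare sigmoid unit per expert can make recovery impossible.

*(ii) Prediction and recovery.* With ReLU experts, the mixture is estimated at a nearly parametric rate while its individual experts are not.

The analysis has limitations. The constants are not explicit, and the model is well specified. Theorem 1 does not cover strongly identifiable experts that are not analytic, nor every exceptional choice of slopes. For ReLU experts with $k\ge2k_*-1$ we treat only $\check G_n$, and the exact $L^2$ rate for $r\ge2$ remains open.

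## Appendix A. Proof of Theorem 1

**Proof overview.** Clearing denominators turns $f_G-f_{G'}$ into a sum of exponentials whose coefficients are experts. Lemma 1 bounds each group of terms with nearly equal frequencies by the whole sum. Lemma 2 identifies the groups. Both lemmas are proved in Appendix C.

**Lemma 1.** *Let $U\subset\mathbb R^d$ be open and connected, $B\subset U$ a closed ball, and $K\subset U$ compact. Let $F_1,\dots,F_m$ be analytic on $U\times T$, where $T$ is an open neighborhood of $\theta_0$, and put $F=\sum_lF_l$. Let $W_l$ be the span of all functions $\partial_\theta^\gamma F_l(\cdot,\theta_0)$, and suppose that the sum of the $W_l$ is direct.*

*Then there are a closed cube $T_0$ centered at $\theta_0$, finitely many functions $c_s$ on $T_0$ with $|c_s(\theta)|\lesssim\|F(\cdot,\theta)\|_{L^2(B)}$, and finitely many closed balls covering $K$, such that near the product of each ball with $T_0$,*

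$$F_l(x,\theta)=\sum_sc_s(\theta)\,h_{ls}(x,\theta)$$

*with analytic $h_{ls}$. In particular, $\sup_K|\partial_x^\alpha F_l(\cdot,\theta)|\lesssim\|F(\cdot,\theta)\|_{L^2(B)}$ on $T_0$ for each fixed $\alpha$.*

For $m=1$ the directness condition is automatic. Apply this case to sums $F=\sum_l(a_l^\top x+b_l)e^{\lambda_l^\top x}$ with boundedly many terms and bounded $\lambda_l$. Normalizing the coefficients and using compactness gives

$$\sup_K|\partial^\alpha F|\lesssim\|F\|_{L^2(B)}\quad\text{uniformly over all such sums.}\tag{1}$$

Next, consider formal finite sums $\sum_\lambda a_\lambda z^\lambda$ with $a_\lambda\in\mathbb R$, $\lambda\in\mathbb R^d$ and $z^\lambda z^{\lambda'}=z^{\lambda+\lambda'}$. They form an integral domain.

**Lemma 2.** *Let $\mathsf D_*=\sum_jw_j^*z^{\omega_j^*}$ and $\mathsf N_*=\sum_jc_jw_j^*z^{\omega_j^*}$, with distinct $c_j\in\mathbb R$. Suppose that $\mathsf D\ne0$, that $\mathsf N\mathsf D_*=\mathsf N_*\mathsf D$, and that at most $2k_*-2$ exponents occur in $\mathsf D$ or $\mathsf N$. Then $\mathsf D=az^t\mathsf D_*$ for some $a\in\mathbb R$ and $t\in\mathbb R^d$.*

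We prove part (b) in the following form, which is also used for Theorem 2. Part (b) is the case $B=B_0$.

**Lemma 3.** *Let $\mathcal E$ be exponentially independent, $B\subset\mathcal X$ a closed ball, $c>0$ and $k\le2k_*-2$. There is $\rho>0$ with the following property. Let $G'$ have $k_*$ atoms in $\Theta$, with gating parameters within $\rho$ of those of $G_*$, and with $|\mathcal E'_j-\mathcal E'_l|\ge c$ on $B$ for $j\ne l$. Then every $G\in\mathcal G_k(\Theta)$ has a translate for which*

$$\mathcal L_{\rm g}+\sum_j\|\overline{\mathcal E}_{\mathcal A_j}-\mathcal E'_j\|_\infty\lesssim\|f_G-f_{G'}\|_{L^2(B)}.$$

For a set $S$ of atoms, put $D_S=\sum_{i\in S}w_ie^{\omega_i^\top x}$ and $N_S=D_S\overline{\mathcal E}_S$. We use the subscript $j$ for $S=\mathcal A_j$, and no subscript for the set of all atoms. Similarly $D'_j=w'_je^{\omega_j'^\top x}$ and $N'_j=D'_j\mathcal E'_j$, with sums $D'$ and $N'$.

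The ratios $w_i/w_{i'}$ are bounded and unchanged by translation. Hence, if a translate has $\mathcal L_{\rm g}\lesssim\delta$ with $\delta$ small, then all cells are nonempty and

$$w_i\asymp1,\qquad\|\Delta\omega_i\|\lesssim\delta^{1/2},\qquad\|D_j-D'_j\|_\infty\lesssim\delta.\tag{2}$$

The last bound follows by expanding $e^{\Delta\omega_i^\top x}$ to first order.

**Step 1 - Separate the frequencies.** Suppose that part (a) or Lemma 3 fails, and take $B=B_0$ in the first case. Put $\delta=\|f_G-f_{G'}\|_{L^2(B)}$. There is then a sequence of pairs $(G,G')$ that violate the bound with constants tending to infinity, while the gate of $G'$ tends to that of $G_*$.

Pass to a subsequence along which the number of atoms is constant and the parameter vector $\theta$ of $(G,G')$ converges to $\theta_0$. We mark limits by a superscript $0$. Consider

$$F=DD'(f_G-f_{G'})=\sum_{i,l}w_iw'_l\,e^{(\omega_i+\omega'_l)^\top x}(\mathcal E_i-\mathcal E'_l).$$

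Let $F_\lambda$ collect the terms with $\omega_i^0+\omega_l^*=\lambda$. All $\theta$-derivatives of $F_\lambda$ at $\theta_0$ lie in $e^{\lambda^\top x}\mathcal V$. By Definition 1, these spaces form a direct sum. Lemma 1 therefore gives, eventually along the sequence,

$$\|F_\lambda\|_\infty\lesssim\delta\quad\text{for every }\lambda.\tag{3}$$

**Step 2 - Proof of (a).** Fix $j$. By (A.4), some $\mathbb Q$-linear real functional $\phi$ on the rational span of all limiting slopes is maximized over the true slopes only at $\omega_j^*$. After a small perturbation, $\phi$ also separates the distinct vectors $\omega_i^0$.

Let $S$ be the set of atoms that maximize $\phi(\omega_i^0)$, and let $\omega^0$ be their common limiting slope. Then $\omega_i^0+\omega_l^*=\omega^0+\omega_j^*$ exactly when $i\in S$ and $l=j$. Hence

$$F_{\omega^0+\omega_j^*}=D_SD'_j(\overline{\mathcal E}_S-\mathcal E'_j).$$

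Since $D_SD'_j\asymp1$, the bound (3) gives $\|\overline{\mathcal E}_S-\mathcal E'_j\|_\infty\lesssim\delta$. This contradicts the failure of (a).

**Step 3 - Identify the limiting gate.** Now suppose that Lemma 3 fails. Its left side is bounded for the untranslated $G$, so $\delta\to0$. By (3) and analyticity, every $F_\lambda$ vanishes at $\theta_0$.

Evaluate these identities at the center $x_0$ of $B$. They say that $\mathsf N\mathsf D_*=\mathsf N_*\mathsf D$, where

$$\mathsf D=\sum_iw_i^0z^{\omega_i^0},\qquad\mathsf N=\sum_iw_i^0\mathcal E_i^0(x_0)z^{\omega_i^0},\qquad c_j=\lim\mathcal E'_j(x_0).$$

The $c_j$ are distinct, so Lemma 2 gives $\mathsf D=az^t\mathsf D_*$. As the weights are positive, the sets $\{i:\omega_i^0=\omega_j^*+t\}$ are nonempty and partition the atoms. Since $k<2k_*$, one of them, with index $l$ say, is a singleton.

Translate $G$ so that this atom has gating parameters $(\beta'_l,\omega'_l)$. These translations are bounded, so (3) still holds for the same groups of terms. The slope shifts tend to $-t$, so eventually the sets above are the Voronoi cells $\mathcal A_j$. By construction, $D_l=D'_l$.

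**Step 4 - Read off the experts and the gate.** By (A.4), a sum $\omega_j^*+\omega_{j'}^*$ determines the unordered pair $\{j,j'\}$. The group of terms for $\{j,j\}$ is $D_jD'_j(\overline{\mathcal E}_{\mathcal A_j}-\mathcal E'_j)$. Thus (3) gives $\|\overline{\mathcal E}_{\mathcal A_j}-\mathcal E'_j\|_\infty\lesssim\delta$.

For $j\ne l$, the group for $\{j,l\}$ is

$$D_jD'_l(\overline{\mathcal E}_{\mathcal A_j}-\mathcal E'_l)+D_lD'_j(\overline{\mathcal E}_{\mathcal A_l}-\mathcal E'_j)=D'_l(D_j-D'_j)(\mathcal E'_j-\mathcal E'_l)+O(\delta).$$

By (3) and the separation of the experts, $\sum_{i\in\mathcal A_j}w_ie^{\Delta\omega_i^\top x}-w'_j=O(\delta)$ on $B$. By (1), the value, gradient and Laplacian of this function at $x=0$ are $O(\delta)$. These are the three terms of $\mathcal L_{\rm g}$ for cell $j$. This contradiction proves Lemma 3.

**Step 5 - Proof of (c).** Take $G'=G_*$ and the translate from Lemma 3. It suffices to consider $\delta\to0$. By (2),

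$$\sum_{i\in\mathcal A_j}w_ie^{\Delta\omega_i^\top x}\mathcal E(x,\eta_i)-w_j^*\mathcal E(x,\eta_j^*)=O(\delta)\quad\text{on }\mathcal X.$$

Experts with distinct parameters are linearly independent and $w_i\asymp1$, so $\Delta\eta_i=\eta_i-\eta_j^*\to0$. Our cells then agree with those of [1].

Expand the left side to second order in $(\Delta\omega_i,\Delta\eta_i)$. By strong identifiability, each coefficient is $O(\delta)+o(\sum_iw_i\|\Delta\eta_i\|^2)$. The coefficients of the unmixed second derivatives in $\eta$ sum to $\frac12\sum_iw_i\|\Delta\eta_i\|^2$, which is therefore $O(\delta)$. In a singleton cell, the first-order coefficients then give $\|\Delta\eta_i\|\lesssim\delta$. These are the expert terms of $\mathcal L_1$, and its other terms are bounded by $\mathcal L_{\rm g}$. ∎

## Appendix B. Proofs of Other Theorems

### B.1 Proof of Theorem 2

**Proof overview.** We recover the gate on a ball where all experts are affine. Differentiating the regression error then controls the expert errors on wide pieces, and certain combinations of their gradients on all pieces. A Korn-type inequality carries this information into the thin pieces.

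Let $\delta>0$ be any upper bound for $\|f_G-f_{G'}\|_2$. The losses are bounded, so we may assume that $\delta$ is small. For small $\rho$, there are polynomials $Q_j$ of degree at most $r$, with bounded coefficients, such that $Q_j(\omega'_l)=\mathbf 1\{j=l\}$.

**Step 1 - Recover the gate.** The experts of $G$ and $G'$ involve at most $M'=(k+k_*)M$ cutting hyperplanes. Fix in advance $dM'+1$ small balls in $B_0$, centered at points in general position, so that no hyperplane meets more than $d$ of them. One of these balls misses all the cutting hyperplanes.

On that ball, all experts are affine with bounded coefficients. Lemma 3 for linear experts gives a translate of $G$ with $\mathcal L_{\rm g}\lesssim\delta$. We use this translate from now on, so (2) holds.

Put $u_j=N_j-N'_j$, $u=(u_1,\dots,u_{k_*})$ and $F=\sum_ju_j$. The map $u$ has a bounded Lipschitz constant. Since $F=D(f_G-f_{G'})+(D-D')f_{G'}$, the bounds (2) give

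$$\|F\|_2\lesssim\delta,\qquad|\overline{\mathcal E}_{\mathcal A_j}-\mathcal E'_j|\lesssim|u_j|+\delta.$$

It remains to show that $\|u\|_\infty\lesssim\delta^{2/(d+2r+2)}$, and that $\|u\|_2\lesssim\delta^{17/35}$ when $r=1$.

**Step 2 - Bounds on each piece.** The hyperplanes cut $\mathcal X$ into boundedly many convex bodies $P$, with volumes $V_P$. By John's theorem, $P$ contains an ellipsoid whose dilation by $d$ contains $P$. Let $s_P$ be its shortest semi-axis and $n_P$ the direction of that axis. Then $P$ lies in a slab of width $2ds_P$ normal to $n_P$, and $s_P^d\lesssim V_P\lesssim s_P$.

On $P$, the function $F$ is a sum of the type in (1). Map the unit ball affinely onto the ellipsoid, which keeps the frequencies bounded. Applying (1) gives

$$|\partial^\alpha F|\lesssim s_P^{-|\alpha|}V_P^{-1/2}\delta\quad\text{inside }P.\tag{4}$$

Write $u_j=e^{\omega_j'^\top x}g_j$, where $g_j=\sum_{i\in\mathcal A_j}w_ie^{\Delta\omega_i^\top x}\mathcal E_i-w'_j\mathcal E'_j$. Inside $P$ the experts are affine, so by (2) each derivative of $g_j$ of fixed order at least two is $O(\delta^{1/2})$. For a polynomial $R$ with bounded degree and coefficients, Leibniz's rule gives

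$$R(\partial)F=\sum_j\Big[R(\omega'_j)u_j+\nabla R(\omega'_j)^\top(\nabla u_j-\omega'_ju_j)\Big]+O(\delta^{1/2}).\tag{5}$$

The polynomial $3Q_j^2-2Q_j^3$ has value $\mathbf 1\{j=l\}$ and zero gradient at each $\omega'_l$. With this choice of $R$, (4) and (5) give

$$|u|\lesssim s_P^{-3r}V_P^{-1/2}\delta+\delta^{1/2}\quad\text{on }P.\tag{6}$$

Let $\mathbb Au$ be the vector with entries $\sum_j\nabla R(\omega'_j)^\top\nabla u_j$, where $R$ runs over the monomials of degree at most $r+1$. By (4), (5) and the Lipschitz bound on $u$,

$$|\mathbb Au|\lesssim|u|+\delta^{1/2}+\tau_P\ \text{ inside }P,\qquad\tau_P=\min\{1,\ s_P^{-r-1}V_P^{-1/2}\delta\}.\tag{7}$$

**Step 3 - Integrate across the pieces.** The next lemma is proved in Appendix C.3.

**Lemma 4.** *Let $u:\mathcal X\to\mathbb R^{k_*}$ be Lipschitz. For every interior point $x$ of $\mathcal X$ and every closed ball $B$ of a fixed radius in the interior of $\mathcal X$,*

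$$|u(x)|\lesssim\sup_B|u|+\int_{\mathrm{conv}(\{x\}\cup B)}\frac{|\mathbb Au(z)|}{\|z-x\|^{d-1}}\,dz.$$

Given $x$, choose a ball $B$ of radius $c_1$ in the interior of $B_0$. We require it to be at distance at least $c_1$ from all cutting hyperplanes and from all hyperplanes $\{y:n_P^\top(y-x)=0\}$. There are boundedly many of these, so a volume count shows that a fixed $c_1>0$ works for every $x$.

The ball lies in one piece $P$, which has $s_P\gtrsim1$. Hence $\sup_B|u|\lesssim\delta^{1/2}$ by (6). All directions from $x$ to $B$ belong to

$$\Sigma=\{v:\|v\|=1,\ |n_P^\top v|\ge c_1/\operatorname{diam}\mathcal X\text{ for all }P\},$$

a set that does not depend on $x$. Let $\ell_P(x,v)$ be the length of $P\cap(x+\mathbb Rv)$. For $v\in\Sigma$ we have $\ell_P(x,v)\lesssim s_P$. Lemma 4, (7) and polar coordinates give

$$|u(x)|\lesssim\delta^{1/2}+Iu(x)+\sum_P\tau_P\int_\Sigma\ell_P(x,v)\,dv,\qquad Iu(x)=\int_{\mathcal X}\frac{|u(z)|\,dz}{\|z-x\|^{d-1}}.\tag{8}$$

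Let $\mathcal T_s$ be the union of the pieces with $s_P<s$. Its volume is $O(s)$, so

$$\sup_z\int_{\mathcal T_s}\|z-x\|^{1-d}\,dx\lesssim s^{1/d}.\tag{9}$$

**Step 4 - The supremum norm.** Since $V_P\gtrsim s_P^d$,

$$\tau_Ps_P\lesssim\min\{s_P,\ s_P^{-r-d/2}\delta\}\le\delta^{2/(d+2r+2)}.$$

Using (9) on $\mathcal T_s$ and (6) elsewhere, we also have

$$Iu\lesssim s^{1/d}\|u\|_\infty+s^{-3r-d/2}\delta+\delta^{1/2}.$$

Insert both bounds into (8). Take $s$ to be a small constant, so that the term $s^{1/d}\|u\|_\infty$ is absorbed on the left. Since $2/(d+2r+2)<1/2$, we obtain $\|u\|_\infty\lesssim\delta^{2/(d+2r+2)}$.

**Step 5 - The $L^2$ norm when $r=1$.** By (6), the integral of $|u|^2$ outside $\mathcal T_s$ is $O(s^{-6}\delta^2+\delta)$. On $\mathcal T_s$ we use (8). The Cauchy–Schwarz inequality and (9) give $\int_{\mathcal T_s}(Iu)^2\lesssim s^{1/d}\|u\|_2^2$.

Fix $v\in\Sigma$. Each line parallel to $v$ meets $\mathcal T_s$ in length $O(s)$. The function $\ell_P(\cdot,v)$ is constant on such lines, and its integral over $v^\perp$ is $V_P$. Therefore

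$$\int_{\mathcal T_s}\tau_P^2\,\ell_P(x,v)^2\,dx\lesssim s\,\tau_P^2s_PV_P\lesssim s\min\{s_P^2,\ s_P^{-3}\delta^2\}\le s\,\delta^{4/5}.$$

Integrating over $v$ and summing over $P$, we find

$$\|u\|_2^2\lesssim\delta+s^{-6}\delta^2+s\,\delta^{4/5}+s^{1/d}\|u\|_2^2.$$

Take $s=\delta^{6/35}$. For small $\delta$ the last term is absorbed, and $\|u\|_2^2\lesssim\delta^{34/35}$. ∎

### B.2 Proof of Theorem 3

The upper bounds follow from Theorem 2 with $k=k_*$, Propositions 1 and 2, and Jensen's inequality.

For the lower bounds we use Fano's method [20, Theorem 2.5]. Suppose that $G_*$ and $J\ge2$ alternatives are pairwise $\epsilon$-separated, and that each alternative has Kullback–Leibler divergence at most $(\log J)/16$ from $G_*$. Then the minimax risk is at least a constant times $\epsilon$. In our model the divergence is $n\|f_{G'}-f_{G_*}\|_2^2/(2\nu)$.

Our alternatives keep the true gate and perturb the experts by $o(1)$. They therefore lie in $\mathcal N_\rho$ for large $n$. By (A.2), the Hausdorff distance between two of them compares experts with the same index.

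**Part (a).** By the minimality of $r$, there is a nonzero vector $(c_j)$ with $\sum_jc_jR(\omega_j^*)=0$ for all polynomials $R$ of degree below $r$. Hence $\sum_jc_je^{\omega_j^{*\top}y}=O(\|y\|^r)$ as $y\to0$. Scale $(c_j)$ to be small, and add to expert $j$ the function

$$c_j\,e^{-\beta_j^*-\omega_j^{*\top}x_0}\,(h-\|x-x_0\|_1)_+.$$

The regression function changes by $O(h^{r+1})$ on a set of volume $O(h^d)$. The divergence is thus $O(nh^{d+2r+2})$.

Choose $J\asymp1/h$ centers $x_0$ for which the supports are disjoint. The resulting alternatives are separated by order $h$. Taking $h=(c\log n/n)^{1/(d+2r+2)}$ with small $c$ proves the bound.

**Part (b).** Put $b=h^{3/7}$ and $t=\omega_1^{*\top}x-t_0$, where $t_0$ ranges over a fixed compact interval in the interior of $\omega_1^{*\top}\mathcal X$. For an affine function $q$ of $t$, let $\psi[q]$ be the continuous function that equals $q$ on $[-b,b]$, vanishes outside $[-b-h,b+h]$, and is affine on the two remaining intervals. For a small constant $\kappa'$, let

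$$g_1=\kappa'h\,\psi[2-t],\qquad g_2=-\kappa'h\,\psi[2+t].$$

Each is a sum of four ReLU units with coefficients $O(\kappa')$. Add $e^{-\beta_1^*-t_0}g_1(t)$ to expert $1$ and $g_2(t)$ to expert $k_*$. The numerator of $f_{G_*}$ changes by $e^tg_1+g_2$.

Since $e^t(2-t)-(2+t)=O(|t|^3)$, this change is $O(hb^3)$ on $[-b,b]$. On the two intervals of length $h$ it is $O(hb^3+h^2)$. Its squared $L^2(\mu)$ norm is therefore

$$O(h^2b^7+h^3b^6+h^5)=O(h^5).$$

Meanwhile, expert $1$ moves by order $hb^{1/2}=h^{17/14}$ in $L^2(\mu)$. Choose $J\asymp1/b$ values of $t_0$ for which the supports are disjoint, and take $h=(c\log n/n)^{1/5}$ with small $c$. This gives $\mathcal R_{n,2}\gtrsim(\log n/n)^{17/70}$. ∎

### B.3 Proof of Proposition 3

**Part (a).** Following [9], multiply the numerator and denominator of $f_{G_*}$ by $1+e^{\omega_1^{*\top}x}$. This gives $2k_*$ atoms with $2k_*-1>k_*$ distinct slopes. By (2), no translate can make $\mathcal L_{\rm g}$ arbitrarily small. For linear experts, the two atoms with slope $\omega_1^*$ can be combined into one.

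**Part (b).** Take $d=1$ and

$$\mathcal E(x,\eta)=\exp(\eta x+x^3\cos\pi\eta+x^4\sin\pi\eta).$$

Then $\partial_\eta\mathcal E/\mathcal E$ is a polynomial in $x$ of degree $p\in\{3,4\}$. The six functions $x^\alpha\partial_\eta^\gamma\mathcal E$ with $\alpha+\gamma\le2$ equal $\mathcal E$ times polynomials of the distinct degrees $0,1,2,p,p+1,2p$. For distinct $\eta$ the exponents differ by nonconstant polynomials, so the exponentials are independent over polynomials. Thus $\mathcal E$ is strongly identifiable.

However, $\mathcal E(x,\eta+2)=e^{2x}\mathcal E(x,\eta)$. With slopes $(2,0)$ and equal weights, the expert parameters $(0,1)$ and $(-1,2)$ give the same regression function.

**Part (c).** Put $t=\omega_1^{*\top}x$. Adding $e^{-\beta_1^*}g_1(t)$ to expert $1$ and $g_2(t)$ to expert $k_*$ changes the numerator by $e^tg_1+g_2$. For the sigmoid, this vanishes when $(g_1,g_2)$ is a small multiple of $(\sigma(-t),-\sigma(t))$. For SiLU, use $(\sigma(-t),\sigma(t))$. In both cases two different sets of experts give the same law.

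For GELU and $m\ge2$, the derivative $\sigma^{(m)}$ is a polynomial of degree $m$ times the normal density $\varphi$. Also $e^t\varphi(t+\frac12)=\varphi(t-\frac12)$. The six functions

$$e^t\sigma^{(m)}(t+\tfrac12),\qquad\sigma^{(m)}(t-\tfrac12),\qquad m=2,3,4,$$

therefore lie in a space of dimension five. Each triple is independent, so there is a relation $e^t\psi_1+\psi_2=0$. Here $\psi_1$ and $\psi_2$ are nonzero combinations of the $\sigma^{(m)}(t+\frac12)$ and of the $\sigma^{(m)}(t-\frac12)$, respectively.

By Taylor's formula,

$$\sum_{l=1}^Wa_l\,\sigma(y+lh)=\sum_{m<W}\frac{h^m}{m!}\Big(\sum_la_ll^m\Big)\sigma^{(m)}(y)+O(h^W).$$

Solving a Vandermonde system gives coefficients $a_l=O(\kappa')$ for which $g_i=\kappa'h^4\psi_i+O(h^W)$, $i=1,2$. The experts move by order $h^4$, while the regression function moves by $O(h^W)$. Le Cam's two-point bound with $h=n^{-1/(2W)}$ finishes the proof. ∎

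## Appendix C. Auxiliary Results

### C.1 Proof of Lemma 1

Let $\mathcal O$ be the ring of analytic germs at $\theta_0$. It is a Noetherian local ring, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be the ideal generated by the moments $\theta\mapsto\int_Bx^\alpha F(x,\theta)\,dx$. Finitely many moments $c_s$ generate $\mathcal I$, and $|c_s(\theta)|\lesssim\|F(\cdot,\theta)\|_{L^2(B)}$.

Fix an integer $p$, and let $\Lambda$ be a linear functional on $\mathcal O$ that vanishes on $\mathcal I+\mathfrak m^p$. It is a finite combination of derivatives at $\theta_0$. The analytic function $x\mapsto\Lambda F(x,\cdot)$ has zero moments on $B$, so it vanishes on $B$ and hence on $U$. Since $\Lambda F_l\in W_l$, directness gives $\Lambda F_l=0$ for every $l$.

Thus $\Lambda$ annihilates $\partial_x^\alpha F_l(x_0,\cdot)$ for all $x_0\in U$ and all $\alpha$. As $\mathcal O/\mathfrak m^p$ has finite dimension, these germs belong to $\mathcal I+\mathfrak m^p$.

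Let $(\mathcal O',\mathfrak m')$ be the ring of analytic germs at $(x_0,\theta_0)$. Taylor expansion in $x$ shows that $F_l\in\mathcal I\mathcal O'+\mathfrak m'^p$ for every $p$. Krull's intersection theorem states that $\bigcap_p(\mathcal J+\mathfrak m'^p)=\mathcal J$ for every ideal $\mathcal J$ of $\mathcal O'$. Hence $F_l\in\mathcal I\mathcal O'$, which is the required representation near $(x_0,\theta_0)$. Finitely many such neighborhoods cover $K\times\{\theta_0\}$. ∎

### C.2 Proof of Lemma 2

Let $\Gamma$ be the group generated by the true slopes. By (A.4), sums with exponents in $\Gamma$ are Laurent polynomials in the independent variables $z^{\omega_j^*}$, $j<k_*$. In these variables $\mathsf D_*$ has degree one and a nonzero constant term, so it is prime. It does not divide $\mathsf N_*$, which has degree at most one and is not a scalar multiple of it.

The identity $\mathsf N\mathsf D_*=\mathsf N_*\mathsf D$ holds separately on each coset of $\Gamma$. It follows that $\mathsf D=\mathsf H\mathsf D_*$ and $\mathsf N=\mathsf H\mathsf N_*$ for some $\mathsf H\ne0$.

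Suppose that $\mathsf H$ has two exponents with difference $v\ne0$. There are $j<k_*$ and a $\mathbb Q$-linear functional $\phi$ with $\phi(\omega_l^*)=\mathbf 1\{l=j\}$ and $\phi(v)\ne0$. Indeed, if $v$ is in the rational span of the true slopes, take a coordinate that is nonzero on $v$. Otherwise, extend the first coordinate by setting $\phi(v)=1$.

Call $\phi(\lambda)$ the level of $z^\lambda$. Let $\mathsf H_-$ and $\mathsf H_+$ be the parts of $\mathsf H$ at its lowest and highest levels $\phi_-<\phi_+$. The sum $\mathsf R=\mathsf N_*-c_j\mathsf D_*$ has exactly $k_*-1$ terms, all at level zero. Hence the parts of $\mathsf N-c_j\mathsf D=\mathsf H\mathsf R$ at levels $\phi_\pm$ are $\mathsf H_\pm\mathsf R$.

Identify the group generated by all exponents with an integer lattice. The Newton polytope of a product is the Minkowski sum of those of the factors, and that of $\mathsf R$ has dimension $k_*-2$. So each product $\mathsf H_\pm\mathsf R$ has at least $k_*-1$ terms.

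Finally, $\mathsf D$ has the nonzero part $w_j^*z^{\omega_j^*}\mathsf H_+$ at level $\phi_++1$. At least $2k_*-1$ exponents therefore occur in $\mathsf D$ or $\mathsf N$, a contradiction. ∎

### C.3 Proof of Lemma 4

For a coordinate $a\le d$ and $\xi\in\mathbb R^d$, put

$$R(z;\xi)=\sum_{p=0}^r\frac{(-1)^p}{(p+1)!}\,\xi_a^{\,r-p}\,z_a^{\,p+1}\,(\xi^\top\nabla)^pQ_j(z).$$

This polynomial has degree at most $r+1$ in $z$ and is homogeneous of degree $r$ in $\xi$. The sum for $\xi^\top\nabla_zR$ telescopes to $\xi_a^{r+1}Q_j(z)$.

Evaluate at $z=\omega'_l$, substitute $\partial$ for $\xi$, apply the result to $u_l$, and sum over $l$. This expresses $\partial_a^{r+1}u_j$ as a combination of derivatives of $\mathbb Au$ of order $r$. Put $m=dr+1$. Every $\alpha$ with $|\alpha|=m$ has an entry of at least $r+1$. Hence $\partial^\alpha u$ is a combination of derivatives of $\mathbb Au$ of order $m-1$, with bounded coefficients.

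Suppose first that $u$ is smooth. Taylor's formula at $y\in B$ reads

$$u(x)=\sum_{|\alpha|<m}\frac{(x-y)^\alpha}{\alpha!}\partial^\alpha u(y)+m\sum_{|\alpha|=m}\frac{(x-y)^\alpha}{\alpha!}\int_0^1t^{m-1}\partial^\alpha u(x+t(y-x))\,dt.$$

Average over $y$ against a smooth probability density $\chi$ of fixed shape supported in $B$. After integration by parts, the first sum is $O(\sup_B|u|)$. The second becomes $\sum_{|\alpha|=m}\int K_\alpha(z)\partial^\alpha u(z)\,dz$, where

$$K_\alpha(z)=\frac m{\alpha!}(x-z)^\alpha\int_0^1\chi\Big(x+\frac{z-x}t\Big)t^{-d-1}\,dt.$$

This kernel is smooth away from $x$ and is supported in $\mathrm{conv}(\{x\}\cup B)$. The integrand vanishes for $t<\|z-x\|/\operatorname{diam}\mathcal X$, so $|\partial^\gamma K_\alpha(z)|\lesssim\|z-x\|^{m-d-|\gamma|}$.

Express $\partial^\alpha u$ through $\mathbb Au$ and integrate by parts $m-1$ times. The boundary terms on a sphere of radius $\epsilon$ around $x$ are $O(\epsilon)$, and the remaining kernel is $O(\|z-x\|^{1-d})$. This proves the bound for smooth $u$. Mollification and dominated convergence extend it to Lipschitz $u$. ∎

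### C.4 Proof of Proposition 1

For least squares with Gaussian noise over a uniformly bounded class containing the truth, the expected squared $L^2(\mu)$ error is $O((1+\log\mathsf C_n)/n)$. Here $\mathsf C_n$ is the $1/n$-covering number in the supremum norm [18, Lemma 4]. The Lipschitz condition gives $\log\mathsf C_n\lesssim\log n$, which proves the first claim.

For the second claim we use the following case of [19, Theorem 2.14.1]. Consider functions of $(X,\varepsilon)$ indexed by a bounded Euclidean set. Suppose that they, and their Lipschitz constants in the index, are $O(1+|\varepsilon|)$. Then

$$\text{the supremum of their centered empirical means has }L^4\text{ norm }O(n^{-1/2}).\tag{10}$$

Apply Lemma 1 with $m=1$ to $\Delta_\theta=f_G-f_{G'}$, where $\theta$ lists the parameters of both measures. For each pair of atom counts, finitely many cubes cover the parameter set. On each cube,

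$$\Delta_\theta=\sum_sc_s(\theta)h_s(\cdot,\theta),\qquad|c_s(\theta)|\lesssim\|\Delta_\theta\|_2.$$

The functions $h_s$ are pieced together over a finite partition of $\mathcal X$. They are bounded and uniformly Lipschitz in $\theta$.

Let $\mu_n$ be the empirical law of the inputs. Let $Z_n$ be the supremum, over all cubes, $\theta$, $s$ and $s'$, of

$$|(\mu_n-\mu)(h_sh_{s'})|+\Big|\frac1n\sum_i\varepsilon_ih_s(X_i,\theta)\Big|.$$

By (10), $\mathbb EZ_n\lesssim n^{-1/2}$. At $G=\widehat G_n$, the least squares inequality gives $\mu_n(\Delta_\theta^2)\le\frac2n\sum_i\varepsilon_i\Delta_\theta(X_i)$. With $\delta=\|\Delta_\theta\|_2$, it follows that $\delta^2\lesssim(\delta^2+\delta)Z_n$. Since $\delta$ is bounded, $\delta\lesssim Z_n$. ∎

### C.5 Proof of Proposition 2

Let $L_n(G)$ be the mean squared residual of $G$ minus that of the true measure $G'$. By (10) and Markov's inequality, with probability $1-O(1/n)$,

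$$\sup_{G\in\mathcal G_k(\Theta)}\big|L_n(G)-\|f_G-f_{G'}\|_2^2\big|\le\tfrac13n^{-1/4}.$$

On this event $L_n\ge-\frac13n^{-1/4}$ everywhere, while $L_n(G')=0$. The penalty therefore rules out $\widehat m>k_*$.

If $G$ has fewer than $k_*$ atoms, every translate leaves a cell empty, so $\mathcal L_{\rm g}\ge\min_jw'_j$. Theorem 1(b) or Theorem 2, applied with $k=k_*$, then gives $\|f_G-f_{G'}\|_2\gtrsim1$. This rules out $\widehat m<k_*$ for large $n$. ∎
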